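# THE NUMBER OF COMPONENTS IN A MOMENT-TYPE GAMMA MIXTURE ESTIMATOR WITH A GIVEN SHAPE

Claude

*Autonomous unpublished manuscript*

Key words and phrases: moment-type estimator, moment matrices, gamma mixtures, orthogonal polynomials, law of the iterated logarithm.

## ABSTRACT

The moment-type estimator of Carriere (1993) mixes $\rho$ gamma distributions with a common shape $\alpha$ so as to reproduce $2\rho-1$ empirical moments. We fix $\alpha$ and ask for the largest $\rho$, denoted $\phi_n$, for which this estimator exists. Every positive sample of size $n$ has $\phi_n\le(1/4+o(1))\log n$. Exact asymptotics are found when the data come from a scale mixture of gamma distributions with shape $\alpha$ whose mixing distribution has a largest support point $b<\infty$. If the support is infinite, then $\phi_n$ is asymptotic in probability to the first $k$ with $p_k(2b)^4\ge n$, where the $p_k$ are the orthonormal polynomials of the mixing distribution. If the support is finite, then $\phi_n$ has a limit law with tail $\exp(-\kappa k^2+o(k^2))$, and $\limsup\phi_n/(\log\log n)^{1/2}=\kappa^{-1/2}$ almost surely. The explicit constant $\kappa\approx0.9966$ depends neither on $\alpha$ nor on the mixing distribution.

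## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent positive random variables with distribution function $F$. Let $\hat F$ and $\hat m_k$ be the empirical distribution function and moments of the first $n$ of them. Let $G$ be the gamma distribution function with shape $\alpha$ and unit scale. Carriere (1993) estimates $F$ by

$$\tilde F(x)=\sum_{i=1}^{\rho}\pi_i\,G(x/\beta_i), \tag{1.1}$$

with positive weights and distinct positive scales chosen to reproduce $\hat m_1,\ldots,\hat m_{2\rho-1}$. Put $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$ and $r_k=\hat m_k/(\alpha)_k$, and form the moment matrices $R_k=\{r_{i+j}\}_{i,j=0}^k$ and $R_k^s=\{r_{i+j+1}\}_{i,j=0}^k$. By the results of Lindsay (1989), the estimator exists exactly when $\rho$ is at most

$$\phi_n=\phi_n(\alpha)=1+\sup\{k:\ \det R_j>0\text{ and }\det R_j^s>0\text{ for }j=0,\ldots,k\}. \tag{1.2}$$

Carriere shows that any given $\rho\le n$ is reached once $\alpha$ is large enough. This paper asks the reverse question: how many components can a given shape support?

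Section 2 gives a bound that needs no assumption on $F$. In sections 3 and 4 we assume that

$$F(x)=\int G(x/\beta)\,dQ(\beta), \tag{1.3}$$

where $Q$ is a distribution on $(0,\infty)$ whose support has a largest point $b<\infty$. Section 3 finds the growth of $\phi_n$ for every such $Q$ with infinite support. One consequence is that, if $F$ is a mixture with bounded scales and a shape smaller than $\alpha$, then $\phi_n/\log n$ converges in probability to $1/(8\log(1+\sqrt2))$. Section 4 treats every $Q$ with finite support. When $Q$ is unbounded we prove only the bound of section 2.

Throughout, $\alpha$ is fixed, and $c$ and $C$ denote positive constants that depend only on $\alpha$ and $Q$. Rescaling the data does not change $\phi_n$, so we take $b=1$ in the proofs.

## 2. A BOUND FOR EVERY SAMPLE

Polyanskiy and Wu (2020) showed that the nonparametric maximum likelihood estimator of a Gaussian mixture with a subgaussian mixing distribution has $O(\log n)$ components with high probability. The bound below is a deterministic counterpart for (1.1). Its proof adapts Bernstein's argument that an equal-weight quadrature needs at least as many nodes as the reciprocal of an extreme Gauss weight; see Peled (2010), Theorem 1.6. Here the argument must cover all mixtures at once.

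The Laguerre polynomials $\ell_j(y)=\sum_i\binom ji(-y)^i/(\alpha)_i$ are orthogonal for $G$, with $\int\ell_j^2\,dG=j!/(\alpha)_j$. For $j\le N$, $N\ge2$ and $y\ge0$ we have

$$N^{-C}\le\int\ell_j^2\,dG\le N^C,\qquad |\ell_j(y)|\le N^Ce^{y/2}. \tag{2.1}$$

The last inequality follows from Abramowitz and Stegun (1964), 22.14.13–14.

**Theorem 1.** As $n\to\infty$, $\phi_n\le(1/4+o(1))\log n$ uniformly over all positive samples.

*Proof:* Let $\rho\le\phi_n$ be large, and let $y_1>y_2>\cdots$ be the zeros of $\ell_\rho$. Both $y_1$ and $y_2$ are asymptotic to $4\rho$ (Szegő, 1975, section 6.32). Let $p$ be a multiple of $\ell_\rho(y)/(y-y_1)$ with $\int p^2dG=1$, and put $f(y)=(y_1-y)p(y)^2$. Orthogonality gives $\int f\,dG=0$.

The Gauss weight at $y_1$ is $p(y_1)^{-2}$. By the separation theorem (Szegő, 1975, Theorem 3.41.1) it is at most $1-G(y_2)=e^{-4\rho+o(\rho)}$. Laguerre's differential equation gives
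$$\sum_{j\ge2}(y_1-y_j)^{-1}=(y_1-\alpha)/(2y_1)<1/2,$$
so $p(y_1-1)/p(y_1)\ge1/2$. Rescale the data so that their maximum is $y_1-1$. Then $\int f\,d\hat F\ge e^{4\rho-o(\rho)}/n$.

Next consider $\int f(x)\,dG(x/\beta)$. If $\beta\ge1$, the density of $G(x/\beta)$ relative to $G$ is nondecreasing. Since $f$ changes sign once, from positive to negative, the integral is at most $0$. If $\beta<1$, we use $p(x)^2\le\rho^Ce^x$, which follows from (2.1). The integral is then at most
$$y_1\rho^C\int_0^{y_1/\beta}e^{\beta y}\,dG(y).$$
The last integral is at most $2^\alpha$ for $\beta\le1/2$, and at most $(2y_1)^\alpha/\Gamma(\alpha+1)$ for $1/2<\beta<1$. Hence $\int f\,d\tilde F\le\rho^C$.

Since $f$ has degree $2\rho-1$, its integrals against $\hat F$ and $\tilde F$ agree. Therefore $n\ge e^{4\rho-o(\rho)}$. ■

## 3. MIXING DISTRIBUTIONS WITH INFINITE SUPPORT

Heckman, Robb and Walker (1990) used moment matrices to test for and fit mixtures of exponentials, which is the case $\alpha=1$. Mao and Lindsay (2007) used an analogue of (1.2) for Poisson mixtures. Polynomial degrees of order $\log n$ appear in the work of Rebafka and Roueff (2010) on estimating a mixing density. We know of no earlier determination of the growth rate of (1.2).

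Let $U$ be the linear map on polynomials that sends $t^k$ to $x^k/(\alpha)_k$. For a real polynomial $f$ define

$$L_nf=n^{-1}\sum_{i=1}^nUf(X_i),\qquad Lf=\int f\,dQ=E\,Uf(X_1),\qquad Z_nf=n^{1/2}(L_nf-Lf).$$

Thus $L_nt^k=r_k$. Let $\mathcal P_k$ be the set of nonzero polynomials of degree less than $2k$ that are nonnegative on $[0,\infty)$. Each of them is a sum of terms $t^sp^2$ with $s\in\{0,1\}$ and $\deg p<k$. Therefore

$$\phi_n\ge\rho\iff L_n(t^sp^2)>0\text{ for }s=0,1\text{ and all }p\ne0\text{ of degree}<\rho\iff L_nf>0\text{ for all }f\in\mathcal P_\rho. \tag{3.1}$$

Let $M(f,q)$ be the maximum of $|f|$ on the complex disc with diameter $[0,q]$, and write $\|f\|=M(f,2)$. The next lemma shows that the sampling error of $L_nf$ is governed by $\|f\|$. It holds for finite as well as infinite support.

**Lemma 2.** Let $f$ have degree at most $N$, where $N\ge2$.

a) $E(Uf(X_1))^2\le N^C\|f\|^2$.

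b) If $0\le\eta<1$, then $E(Uf(X_1))^2\ge N^{-C}\,Q([1-\eta,1])\left(\frac{1-\eta}{1+\eta}\right)^{2N}\|f\|^2$.

c) If $q>3$, then $E|Uf(X_1)|^3\le N^C(1-3/q)^{-\alpha}M(f,q)^3$.

*Proof:* For $\beta>0$ write $f(t)=\sum f_j(1-t/\beta)^j$, so that $Uf(x)=\sum f_j\ell_j(x/\beta)$. By Parseval's identity, $\sum f_j^2$ lies between $M(f,2\beta)^2/(N+1)$ and $M(f,2\beta)^2$. So (2.1) gives

$$N^{-C}M(f,2\beta)^2\le\int Uf(\beta y)^2\,dG(y)\le N^CM(f,2\beta)^2.$$

The discs increase with $\beta$, and integrating against $Q$ proves a).

The disc with diameter $[0,2]$ lies within distance $1+\eta$ of the point $1-\eta$. The maximum principle therefore gives $\|f\|\le\left(\frac{1+\eta}{1-\eta}\right)^NM(f,2-2\eta)$, which proves b).

For c), take $\beta=q/2$. Then (2.1) gives $|Uf(x)|\le N^CM(f,q)e^{x/q}$, and $Ee^{3X_1/q}\le(1-3/q)^{-\alpha}$. ■

For the rest of this section $Q$ has infinite support, and $p_0,p_1,\ldots$ are its orthonormal polynomials with positive leading coefficients.

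**Lemma 3.** a) $p_{k+1}(2)\ge2p_k(2)$ and $p_{k+1}(3)/p_{k+1}(2)\le2p_k(3)/p_k(2)$.

b) $M(p_k,q)=p_k(q)$ for $q\ge2$, and $|p_k(1+e^{i\theta})|\ge p_k(2)\cos^k(\theta/2)$ for $0\le\theta\le\pi$.

c) $p_k(3)^3\le e^2(27/32)^{k/2}\,p_k(2)^4$.

*Proof:* We have $p_k(t)=\prod_{j\le k}(t-t_j)/(a_1\cdots a_k)$, where the zeros $t_j$ lie in $(0,1)$ and
$$0<a_j=\int(t-\tfrac12)p_{j-1}p_j\,dQ\le\tfrac12.$$

a) The zeros of $p_k$ and $p_{k+1}$ interlace. Pair each zero of $p_k$ with the zero of $p_{k+1}$ just below it. The remaining zero $t$ satisfies $2-t\ge1$ and $(3-t)/(2-t)\le2$. Both inequalities follow, because $2-t$ decreases and $(3-t)/(2-t)$ increases on $[0,1]$.

b) On the disc with diameter $[0,q]$ we have $|z-t_j|\le q-t_j$. For $y=1-t_j$ we have $|y+e^{i\theta}|^2=(1+y)^2-4y\sin^2(\theta/2)\ge(1+y)^2\cos^2(\theta/2)$.

c) Let $k\ge1$, let $\bar t$ be the mean of the $t_j$, and put $\delta=|\bar t-1/2|$. The Jacobi matrix $\{\int tp_ip_j\,dQ\}_{i,j=0}^k$ has its spectrum in $[0,1]$. Its off-diagonal entries are $a_1,\ldots,a_k$, and its first $k$ diagonal entries sum to $k\bar t$. Evaluating its quadratic form at $(1,1,\ldots)$ and $(1,-1,\ldots)$ gives $2\sum a_j\le k(1/2-\delta)+1$. So the geometric mean of the $a_j$ is at most $\frac14e^{-2\delta+2/k}$. Since $\log(2-t)$ is concave and $\log\frac{3-t}{2-t}$ is convex on $[0,1]$,

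$$\frac1k\log p_k(2)\ge\left(\frac52-\delta\right)\log2+2\delta-\frac2k,\qquad \frac1k\log\frac{p_k(3)}{p_k(2)}\le\frac12\log3+\delta\log\frac43.$$

Subtract the first inequality from three times the second, and note that $3\log(4/3)+\log2<2$. ■

**Theorem 4.** Suppose that (1.3) holds and that $Q$ has infinite support with largest point $b<\infty$. Let $k_n=\min\{k:p_k(2b)^4\ge n\}$. Then $\phi_n/k_n\to1$ in probability.

*Proof:* Write $k=k_n$, so that $k\to\infty$ and $p_{k-1}(2)^4<n\le p_k(2)^4$. Fix a small $\epsilon>0$.

First let $\rho=\lfloor(1-\epsilon)k\rfloor$. For $s\in\{0,1\}$, let $u_0,\ldots,u_{\rho-1}$ be the orthonormal polynomials of $t^sdQ$. Then $\int(t^su_i)^2dQ\le1$. Expanding $t^su_i$ in $p_0,\ldots,p_\rho$ and using Lemma 3 gives $\|t^su_i\|\le2p_\rho(2)$. When $s=1$, Bernstein's inequality for the derivative on a disc gives $\|u_i\|\le\|(tu_i)'\|\le\rho\|tu_i\|$. In both cases $\|t^su_iu_j\|\le4\rho\,p_\rho(2)^2$.

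The matrix $\{L_n(t^su_iu_j)\}$ has the identity as its mean. By Lemmas 2 a) and 3 a), the sum of the variances of its entries is at most
$$\rho^Cp_\rho(2)^4/n\le k^C16^{1-\epsilon k}\to0.$$
So both matrices are positive definite with probability tending to one, and $\Pr(\phi_n\ge\rho)\to1$ by (3.1).

For the upper bound we construct a polynomial $f$ that is dominated by a polynomial $h$ on $[0,\infty)$ but has a much larger sampling error. Let $m=2\lceil\epsilon k/2\rceil$, let $T_m$ be the Chebyshev polynomial, and put

$$f(t)=p_k(t)^2\,T_m(t/2-1),\qquad h(t)=p_k(t)^2\left(1+(t-1)^m\right),\qquad A=p_k(2)^2.$$

We have $|T_m(t/2-1)|\le1$ on $[0,4]$, and $|T_m(t/2-1)|\le(t-2)^m$ for $t>4$. Hence $|f|\le h$ on $[0,\infty)$. By (3.1),

$$\phi_n>k+m/2\quad\text{implies}\quad|L_nf|\le L_nh. \tag{3.2}$$

Now $0\le Lh\le2$, $\|h\|\le2A$ and $A\ge n^{1/2}$. So Lemma 2 a) gives

$$E|L_nh|\le k^CAn^{-1/2}. \tag{3.3}$$

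Let $z=1+e^{i\epsilon}$ and write $z/2-1=\cos w$. Then $\sinh|\mathrm{Im}\,w|\ge\frac12\sin\epsilon$ and $|T_m(z/2-1)|\ge\sinh(m|\mathrm{Im}\,w|)$. By Lemma 3 b),

$$\|f\|\ge A\cos^{2k}(\epsilon/2)\,\sinh\!\left(m\operatorname{arsinh}(\tfrac12\sin\epsilon)\right)\ge Ae^{\epsilon^2k/5}$$

for large $n$, because the exponential rate in $k$ is $\epsilon^2/2-\epsilon^2/4+O(\epsilon^4)$. Let $\sigma^2$ be the variance of $Uf(X_1)$. Since $|Lf|\le1$, Lemma 2 b) with a small enough $\eta>0$ gives $\sigma\ge Ae^{\epsilon^2k/6}$ for large $n$.

Next take $q=3+2\epsilon\le4$. We have $p_k(q)\le(1+\epsilon)^kp_k(3)$, and $|T_m|\le3^m$ on the unit disc. Thus $M(f,q)\le3^m(1+\epsilon)^{2k}p_k(3)^2$. By Lemma 2 c), for large $n$,

$$\frac{E|Uf(X_1)-Lf|^3}{\sigma^3n^{1/2}}\le k^Ce^{C\epsilon k}\,\frac{(p_k(3)/p_k(2))^6}{p_{k-1}(2)^2}\le 64e^4k^Ce^{C\epsilon k}(27/32)^{k-1},$$

where the last step uses Lemma 3 a) and c). This tends to $0$ when $\epsilon$ is small.

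By the Berry–Esseen theorem, the distribution function of $Z_nf/\sigma$ converges uniformly to the standard normal one. So $|L_nf|>Ae^{\epsilon^2k/7}n^{-1/2}$ with probability tending to one. By (3.3) and Markov's inequality, $L_nh$ is below this level with probability tending to one. Hence (3.2) gives $\Pr(\phi_n>k+m/2)\to0$. ■

**Corollary 5.** a) Suppose that (1.3) holds, that $Q$ has support $[a,b]$ with $0\le a<b$, and that $Q'>0$ almost everywhere there. Then, in probability,

$$\frac{\phi_n}{\log n}\to\frac1{4\operatorname{arcosh}\big((3b-a)/(b-a)\big)}.$$

b) Suppose that $F$ is a scale mixture of gamma distributions with shape $\alpha_0$, with any mixing distribution of bounded support. Then for every $\alpha>\alpha_0$, in probability,

$$\frac{\phi_n(\alpha)}{\log n}\to\frac1{8\log(1+\sqrt2)}\approx0.1418.$$

*Proof:* a) By the Erdős–Turán criterion (Stahl and Totik, 1992, chapters 3 and 4), $k^{-1}\log p_k(2b)$ converges to the Green function of the complement of $[a,b]$, with pole at infinity, evaluated at $2b$. This value is $\operatorname{arcosh}((3b-a)/(b-a))$.

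b) A gamma variable with shape $\alpha_0$ is distributed as the product of a gamma variable with shape $\alpha$ and an independent beta$(\alpha_0,\alpha-\alpha_0)$ variable. So (1.3) holds with a $Q$ that has a positive density on $(0,b)$. Apply a) with $a=0$. ■

Thus, once $\alpha$ exceeds $\alpha_0$, raising it further gains nothing to first order. The factors $N^C$ in Lemma 2 do depend on $\alpha$, and they matter at moderate sample sizes. For instance, Carriere obtains five components with $n=500$ and $\alpha=25$.

## 4. MIXING DISTRIBUTIONS WITH FINITE SUPPORT

Wu and Yang (2020) observed for normal mixtures that overfitted moment equations have no solution with a probability that does not vanish. Dacunha-Castelle and Gassiat (1997) estimated the order of a mixture consistently by adding a penalty to the moment determinants. Gassiat and van Handel (2013) showed that the minimal penalty for likelihood-based order estimation in location mixtures is of order $\log\log n$. Here we determine how far the unpenalized index (1.2) overshoots the true order, both in law and along the sample path.

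Suppose that $Q$ has $\rho_0$ atoms, and let $W$ be the monic polynomial of degree $\rho_0$ that vanishes at them. Identify $v\in\mathbb R^{2k}$ with the linear functional on polynomials of degree less than $2k$ given by $v((t-1)^j)=v_j$, $0\le j<2k$. Note that $|v(f)|\le|v|\,\|f\|$, where $|v|$ is the Euclidean norm. Define the open convex cone

$$\mathcal C_k=\{v:\ v(f)>0\text{ for all }f\in\mathcal P_k\}.$$

The vectors $Y_i\in\mathbb R^{2k}$ given by $Y_i(f)=U(W^2f)(X_i)$ are independent and identically distributed with mean zero. Let $S_n=Y_1+\cdots+Y_n$, and let $\xi$ be a centered normal vector with the covariance matrix $\Sigma$ of $Y_1$. We suppress the dependence of these objects on $k$.

The polynomial $W$ has no zero on the circle $|z-1|=1$, so $c\|f\|\le\|W^2f\|\le C\|f\|$. Lemma 2, with $\eta=0$ and $q=4$, shows that $\Sigma$ is nonsingular. It also shows that, for $k\ge2$,

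$$\text{the eigenvalues of }\Sigma\text{ lie in }[k^{-C},k^C],\qquad E|Y_1|^3\le e^{Ck}. \tag{4.1}$$

Finally, define

$$\kappa=\frac{14\,\zeta(3)}{\pi^2}-\frac{16}{\pi^2}\int_0^1\frac{(\operatorname{arsinh}x)^2}{x}\,dx\approx0.9966. \tag{4.2}$$

The next lemma finds the probability that a normal vector is a truncated moment sequence on the half-line. The change of variables to atoms and weights is classical; see Karlin and Shapley (1953) for the moment spaces of a bounded interval.

**Lemma 6.** As $k\to\infty$, $\log\Pr(\xi+v\in\mathcal C_k)=-\kappa k^2+o(k^2)$ uniformly for $|v|\le2^{-k}$.

*Proof:* By (4.1), the density of $\xi+v$ at $y$ lies between $e^{-Ck\log k}\exp(-k^C|y|_\infty^2)$ and $e^{Ck\log k}\exp(-k^{-C}|y|_\infty^2)$. Let $V_k$ be the volume of $\mathcal C_k\cap[-1,1]^{2k}$. Since $\mathcal C_k$ is a cone, the integral of $\exp(-\theta|y|_\infty^2)$ over it is $k!\,\theta^{-k}V_k$. So the probability is $V_ke^{O(k\log k)}$.

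The points of $\mathcal C_k$ correspond one-to-one to the functionals $y(f)=\sum_{i=1}^kw_if(t_i)$ with $w_i>0$ and $0<t_1<\cdots<t_k$. The absolute Jacobian is $\Delta(t)^4\prod w_i$, where $\Delta$ is the Vandermonde determinant.

Put $\omega(t)=\max(1,t-1)^{1-2k}$. If all $w_i\le\omega(t_i)/k$, then $|y|_\infty\le1$. Conversely, if $|y|_\infty\le1$, then applying $y$ to the nonnegative polynomials $1$ and $1+(t-1)^{2k-1}$ gives $w_i\le2\omega(t_i)$. Integrating out the weights and substituting $x=1/(1+t)$, we obtain

$$V_k=e^{O(k\log k)}\int_{(0,\infty)^k}\Delta(t)^4\prod\omega(t_i)^2\,dt=e^{O(k\log k)}\int_{[0,1]^k}\Delta(x)^4\prod\psi(x_i)^{2-4k}\,dx,$$

where $\psi(x)=\max(x,1-2x)$.

In each variable, the last integrand is a nonnegative polynomial of degree less than $4k$ times a factor that changes by a bounded ratio on intervals of length $1/k$. By Markov's inequality for polynomials, its integral in that variable is at least $ck^{-3}$ times its maximum. Hence the full integral equals the maximum of the integrand up to a factor $e^{O(k\log k)}$.

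The weighted transfinite diameter equals the weighted capacity (Saff and Totik, 1997, Theorem III.1.3). Applied to the weight $1/\psi$, this gives

$$k^{-2}\log V_k\to-2J,\qquad J=\min_\mu\Big\{I(\mu)+2\int\log\psi\,d\mu\Big\}.$$

Here $I(\mu)=-\iint\log|x-x'|\,d\mu\,d\mu$, and $\mu$ ranges over the distributions on $[0,1]$.

It remains to evaluate $J$. Let $\lambda$ be the image under $t\mapsto1/(1+t)$ of the uniform distribution on $|t-1|=1$. The mean value property gives $\int\log|x-x'|\,d\lambda(x')=\log(\psi(x)/2)$ for $x\in[0,1]$, and $I(\lambda)=2\log2$. So the expression in braces equals $I(\mu-\lambda)$. It is minimized by the balayage of $\lambda$ onto $[0,1]$, and the minimum is the Green energy of $\lambda$ in the complement of $[0,1]$ (Saff and Totik, 1997, sections II.4–5).

Green energy is conformally invariant. Thus $J=J(1)$, where $J(a)$ is the Green energy of the uniform distribution on the unit circle in $\mathbb C\setminus[-a,\infty)$. The Green function of this domain is

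$$g_a(z,z')=\log\left|\frac{u-\overline{u'}}{u-u'}\right|,\qquad u=\sqrt{z+a},\quad u'=\sqrt{z'+a},$$

with both roots in the upper half-plane.

For $a=0$ we have $u=e^{i\theta}$ with $\theta$ uniform on $(0,\pi)$, and $g_0=2\sum_{j\ge1}j^{-1}\sin j\theta\,\sin j\theta'$. Hence $J(0)=7\zeta(3)/\pi^2$.

Differentiation gives $\partial g_a/\partial a=-\mathrm{Im}(1/u)\,\mathrm{Im}(1/u')$. By symmetry, for $0<a<1$ the mean of $\mathrm{Im}(1/u)$ over the circle is

$$\frac1\pi\,\mathrm{Im}\int_0^\pi\frac{d\theta}{\sqrt{a+e^{i\theta}}}=-\frac1\pi\,\mathrm{Re}\int_{\sqrt{1+a}}^{i\sqrt{1-a}}\frac{2\,du}{u^2-a}=-\frac{2\operatorname{arsinh}\sqrt a}{\pi\sqrt a}.$$

Since $\partial g_a/\partial a$ has constant sign, we may integrate in either order. This gives
$$J(1)=J(0)-\frac4{\pi^2}\int_0^1\frac{(\operatorname{arsinh}\sqrt a)^2}{a}\,da=\frac\kappa2.\qquad ■$$

The following lemma connects $\phi_n$ with the cone.

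**Lemma 7.** a) If $\phi_n\ge\rho_0+k$, then $S_n\in\mathcal C_k$.

b) Let $0<\delta\le B$. Suppose that $n^{-1/2}S_n(f)\ge\delta\|f\|$ for all $f\in\mathcal P_k$, and that $|Z_nf|\le B\|f\|$ for all $f$ of degree less than $2(\rho_0+k)$. If $n^{1/2}\ge CB^2/\delta$, where $C$ is large enough and does not depend on $k$, then $\phi_n\ge\rho_0+k$.

*Proof:* Part a) follows from (3.1), because $S_n(f)=nL_n(W^2f)$.

For b), let $p\ne0$ have degree less than $\rho_0+k$. Write $p=Wu+h$ with $\deg u<k$ and $\deg h<\rho_0$. For $s\in\{0,1\}$ we have $L(t^sp^2)=L(t^sh^2)\ge c\|h\|^2$. Put $y=\|t^su^2\|^{1/2}$, so that $\|t^su\|\le\sqrt2\,y$. Then

$$n^{1/2}L_n(t^sp^2)\ge cn^{1/2}\|h\|^2+\delta y^2-CB\left(y\|h\|+\|h\|^2\right).$$

Under the condition on $n$, the right side is a positive definite form in $y$ and $\|h\|$. Now apply (3.1). ■

**Theorem 8.** Suppose that (1.3) holds and that $Q$ has $\rho_0<\infty$ atoms and no other mass.

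a) Almost surely $\phi_n\ge\rho_0$ for all large $n$. For each $k\ge1$, $\Pr(\phi_n\ge\rho_0+k)\to\gamma_k=\Pr(\xi\in\mathcal C_k)>0$.

b) $\log\gamma_k=-\kappa k^2+o(k^2)$ as $k\to\infty$.

c) Almost surely

$$\liminf_{n\to\infty}\phi_n=\rho_0,\qquad\limsup_{n\to\infty}\frac{\phi_n}{(\log\log n)^{1/2}}=\kappa^{-1/2}.$$

*Proof:* a) The first claim follows from the strong law of large numbers. The boundary of $\mathcal C_k$ is a null set, so Lemma 7 a) and the central limit theorem show that the upper limit of the probabilities is at most $\gamma_k$. The open sets $\{v:v(f)>\delta\|f\|\text{ for all }f\in\mathcal P_k\}$ increase to $\mathcal C_k$ as $\delta\downarrow0$. So Lemma 7 b) with $B=n^{1/8}$ gives the matching lower limit.

b) This is Lemma 6 with $v=0$.

c) The centered random walk $S_n(1)$ is negative infinitely often. Together with a) and Lemma 7 a), this gives the lower limit.

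For the upper limit we need two tools. First, define $v^*(f)=2^{-k-2}\int_0^2f(t)\,dt$, so that $|v^*|\le2^{-k}$. For $f\in\mathcal P_k$, Markov's inequality gives $\int_0^2f\ge ck^{-2}\max_{[0,2]}f$, and the Bernstein–Walsh inequality gives $\|f\|\le(1+\sqrt2)^{2k}\max_{[0,2]}f$. So there is $\delta_k=e^{-Ck}$ with

$$v^*(f)\ge2\delta_k\|f\|\quad\text{for all }f\in\mathcal P_k. \tag{4.3}$$

Second, Bentkus (2003) proved that in dimension $d$ the error of the normal approximation over convex sets is at most an absolute constant times $d^{1/4}n^{-1/2}E|\Sigma^{-1/2}Y_1|^3$. By (4.1), for every $v$,

$$\left|\Pr(n^{-1/2}S_n+v\in\mathcal C_k)-\Pr(\xi+v\in\mathcal C_k)\right|\le e^{Ck}n^{-1/2}. \tag{4.4}$$

Fix $0<\epsilon<1$. For large $l$ let $k=\lceil(1+\epsilon)(\kappa^{-1}\log l)^{1/2}\rceil$. Divide the integers in $(2^l,2^{l+1}]$ into at most $e^{Ck}$ blocks of length at most $2^l\delta_k^2/(2\operatorname{tr}\Sigma)$.

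Consider a block with last element $n'$. Let $\nu$ be its first element with $S_\nu\in\mathcal C_k$, if there is one. Given the data up to time $\nu$, Chebyshev's inequality shows that $|S_{n'}-S_\nu|\le\delta_k\sqrt{n'}$ with probability at least $1/2$. In that case $S_{n'}/\sqrt{n'}+v^*\in\mathcal C_k$ by (4.3). Summing over the blocks and using Lemma 7 a), (4.4) and Lemma 6, we get

$$\Pr\left(\phi_n\ge\rho_0+k\text{ for some }n\in(2^l,2^{l+1}]\right)\le e^{Ck}\left(e^{-\kappa k^2+o(k^2)}+2^{-l/2}\right)=l^{-(1+\epsilon)^2+o(1)}.$$

This is summable, and $\log\log n\sim\log l$ on this range. By the Borel–Cantelli lemma the upper limit is at most $(1+\epsilon)\kappa^{-1/2}$.

Now let $k=\lfloor(1-\epsilon)(\kappa^{-1}\log l)^{1/2}\rfloor$ and $n_l=(l!)^4$. The events

$$A_l=\left\{(n_l-n_{l-1})^{-1/2}(S_{n_l}-S_{n_{l-1}})-v^*\in\mathcal C_k\right\}$$

are independent. By (4.4) and Lemma 6 their probabilities are $l^{-(1-\epsilon)^2+o(1)}$, so almost surely infinitely many occur.

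By Lemma 2 a) and Chebyshev's inequality, each of the following statements fails with probability at most $k^Cl^{-2}$:

$$|S_{n_{l-1}}|\le l\,n_{l-1}^{1/2},\qquad|Z_{n_l}f|\le l\,\|f\|\ \text{ for all }f\text{ of degree less than }2(\rho_0+k).$$

So almost surely both hold for all large $l$. Note that $n_{l-1}/n_l=l^{-4}$ and $\delta_k=l^{-o(1)}$. For large $l$, on $A_l$, (4.3) then gives

$$n_l^{-1/2}S_{n_l}(f)\ge\left(2\delta_k(1-l^{-4})^{1/2}-l^{-1}\right)\|f\|\ge\delta_k\|f\|\quad\text{for all }f\in\mathcal P_k.$$

Lemma 7 b) with $B=l$ shows that $\phi_{n_l}\ge\rho_0+k$ infinitely often. Since $\log\log n_l\sim\log l$, the upper limit is at least $(1-\epsilon)\kappa^{-1/2}$. Finally let $\epsilon\downarrow0$. ■

Carriere's examples use a sample from a single gamma distribution, say with shape $\alpha_0$. For such data the question is now answered for every fixed $\alpha$. If $\alpha<\alpha_0$, then $r_2-r_1^2$ has a negative limit, so almost surely $\phi_n=1$ eventually. If $\alpha=\alpha_0$, then $\phi_n$ is bounded in probability but almost surely unbounded, at the rate given in Theorem 8 c). If $\alpha>\alpha_0$, then $\phi_n$ is asymptotic in probability to $\log n/(8\log(1+\sqrt2))$.

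## BIBLIOGRAPHY

Abramowitz, M. and Stegun, I.A. (1964). *Handbook of Mathematical Functions.* Washington: National Bureau of Standards.

Bentkus, V. (2003). "On the dependence of the Berry–Esseen bound on dimension." *Journal of Statistical Planning and Inference*, 113, 385-402.

Carriere, J. (1993). "Nonparametric estimators of a distribution function based on mixtures of gamma distributions." *Actuarial Research Clearing House*, 1993, vol. 3.

Dacunha-Castelle, D. and Gassiat, E. (1997). "The estimation of the order of a mixture model." *Bernoulli*, 3, 279-299.

Gassiat, E. and van Handel, R. (2013). "Consistent order estimation and minimal penalties." *IEEE Transactions on Information Theory*, 59, 1115-1128.

Heckman, J.J., Robb, R. and Walker, J.R. (1990). "Testing the mixture of exponentials hypothesis and estimating the mixing distribution by the method of moments." *Journal of the American Statistical Association*, 85, 582-589.

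Karlin, S. and Shapley, L.S. (1953). *Geometry of Moment Spaces.* Memoirs of the American Mathematical Society, 12.

Lindsay, B.G. (1989). "Moment matrices: applications in mixtures." *The Annals of Statistics*, 17, 722-740.

Mao, C.X. and Lindsay, B.G. (2007). "Estimating the number of classes." *The Annals of Statistics*, 35, 917-930.

Peled, R. (2010). "Simple universal bounds for Chebyshev-type quadratures." *Journal of Approximation Theory*, 162, 2317-2348.

Polyanskiy, Y. and Wu, Y. (2020). "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models." arXiv:2008.08244.

Rebafka, T. and Roueff, F. (2010). "Nonparametric estimation of the mixing density using polynomials." arXiv:1002.4516.

Saff, E.B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Berlin: Springer.

Stahl, H. and Totik, V. (1992). *General Orthogonal Polynomials.* Cambridge: Cambridge University Press.

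Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence: American Mathematical Society.

Wu, Y. and Yang, P. (2020). "Optimal estimation of Gaussian mixtures via denoised method of moments." *The Annals of Statistics*, 48, 1981-2007.
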